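\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem*{notation*}{Notation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}_2}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Minimax Rates for Weakly Piecewise Polynomial and Sparse Regression on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

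\begin{abstract}
Wang and Loh introduced linear models in which the graph differences of order $k+1$ of the regression vector lie in an $\ell_{q_1}$-ball and the vector itself lies in an $\ell_{q_2}$-ball, with $0<q_1,q_2<1$. Their squared error bound is proportional to $s_1+s_2$, the sum of the effective sparsities of the two balls. We determine how far it can be lowered. We assume a well-conditioned sub-Gaussian design and a sample size above the effective dimension times a logarithm; the lower bounds also assume Gaussian noise and a polynomially sparse regime. For $1\le s_1\le s_2$, on every connected graph the sum can be replaced by $s_1^{\theta}s_2^{1-\theta}$, where $\theta=(2-q_2)/(2-q_2+(2k+1)q_1)$. On the path no estimator does better, so the rate $\min\{s_1,s_2\}$ suggested by exact sparsity is unattainable. On $d$-dimensional grids we find the minimax rate up to constants, apart from a logarithmic gap at critical parameters with $d\ge4$, and attain it by one convex program. For even $k\ge2$ and $2\le d<2k$, the rate has a phase transition at $q_1=1-1/d$. Finally, on the grids where a geometric mean arises, for standard Gaussian designs and a range that includes $s_1\le s_2\le s_1^2$, we find the rate of the optimally tuned Graph-Piecewise-Polynomial-Lasso. It exceeds the minimax rate by a power of $s_2/s_1$.
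\end{abstract}

\section{Introduction}

We observe a design $X\in\R^{N\times n}$ and a response
\begin{equation}\label{model}
y=X\beta^*+\varepsilon,
\end{equation}
where the $n$ coordinates of $\beta^*$ are the nodes of a known graph and $n$ may be much larger than $N$. Let $\Delta$ be the graph difference operator of order $k+1$ from graph trend filtering \cite{WSST}. For vectors such that both $\beta^*$ and $\Delta\beta^*$ are sparse, Wang and Loh \cite{WL} proposed the Graph-Piecewise-Polynomial-Lasso
\begin{equation}\label{gpp}
\hat\beta^{\rm GPP}\in\argmin_{\beta\in\R^n}\ \frac1{2N}\|y-X\beta\|_2^2+\lambda_g\|\Delta\beta\|_1+\lambda\|\beta\|_1 .
\end{equation}
They also introduced the class of weakly piecewise polynomial and sparse vectors,
\begin{equation}\label{class}
\cS=\left\{\beta\in\R^n:\ \|\Delta\beta\|_{q_1}^{q_1}\le R_1,\ \ \|\beta\|_{q_2}^{q_2}\le R_2\right\},\qquad 0<q_1,q_2<1 .
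\end{equation}
With noise level $\sigma$, define a threshold and two effective sparsities by
\begin{equation}\label{eff}
\tau=\sigma\sqrt{\frac{\log n}{N}},\qquad s_1=R_1\tau^{-q_1},\qquad s_2=R_2\tau^{-q_2}.
\end{equation}
For $\sigma\asymp1$, Theorem 4 of \cite{WL} bounds the squared $\ell_2$-error and the prediction error of \eqref{gpp} over $\cS$ by a multiple of $\tau^2(s_1+s_2)$, and the $\ell_1$-error by a multiple of $\tau(s_1+s_2)$.

The second constraint in \eqref{class} alone gives the rate $\tau^2s_2$ \cite{DJ94,RWY}, so that bound shows no gain from the graph. It is natural to guess that the true rate is $\tau^2\min\{s_1,s_2\}$. This rate is attainable under exact sparsity on a connected graph, where the class is a union of few low-dimensional subspaces. A minimum of two rates also governs the intersection of an $\ell_0$-ball with an $\ell_1$-ball \cite{RT}. We show that the guess is wrong for \eqref{class}, by a power of $s_2/s_1$, and that the correct power depends on the graph.

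The earlier minimax theory for graph differences that we know of concerns $q_1\in\{0,1\}$ and has no sparsity constraint on $\beta^*$. For $q_1=1$, rates on grids are studied in \cite{HR,SWHT}. For $q_1=1$ and $k=0$, Padilla et al.\ \cite{PSST} proved that the path is the hardest connected graph. For $q_1=0$ and $k=0$, see Fan and Guan \cite{FG} and Xu and Fan \cite{XF}. Cai and Xu \cite{CX} showed that total variation minimization needs polynomially many Gaussian measurements for some gradient-sparse vectors on the path, and Kelner et al.\ \cite{KKMR} remove a similar loss by passing to a Haar basis. We know of no previous minimax lower bound for the class \eqref{class}.

Our contributions are as follows. The conditions on the design, the sample size and the sparsity regime are given in Sections~\ref{setup} and~\ref{results}.
\begin{itemize}
\item On every connected graph, with no bound on the degrees, a weighted geometric mean of $s_1$ and $s_2$ is attainable (Theorem~\ref{thm:connected}). A lower bound on the path matches it up to constants, for all three losses considered in \cite{WL} (Theorem~\ref{thm:lower}).
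\item On grids of every dimension we prove a lower bound (Theorem~\ref{thm:lower}) and match it by a convex estimator that does not use $k,q_1,q_2,R_1$ or $R_2$ (Theorem~\ref{thm:grid}). The match is up to constants, except for a logarithmic gap at critical parameters in dimension four or more.
\item We find the rate of \eqref{gpp} on the grids where the minimax rate is a proper geometric mean, for Gaussian designs and a polynomial range of $s_2$ (Theorem~\ref{thm:gpp}). The lower bound holds for all tuning parameters at once, so it covers cross-validation.
\end{itemize}

Section~\ref{setup} fixes the setting and defines the rates. Section~\ref{results} presents the estimators and the theorems, and Section~\ref{discussion} lists what remains open. All proofs are in the appendices.

\begin{notation*}
We write $\|v\|_q^q=\sum_x|v_x|^q$, and $\|v\|_{q,D}$ for the same quasi-norm restricted to a set $D$. The centered Euclidean ball of radius $r$ is $\Ball(r)$, the coordinate vectors are $e_x$, and $z_+=\max\{z,0\}$. Positive constants $c,C,n_0$ may change from line to line. They depend only on $k,q_1,q_2$, the constants in Assumption~\ref{design} and, where these appear, the dimension $d$, the exponent $\delta$ and the fixed cutoff $\varphi$. We write $f\asymp g$ if $cg\le f\le Cg$.
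\end{notation*}

\section{Problem setup and background}\label{setup}

Let $\mathcal G$ be a simple connected graph with $n\ge2$ nodes, oriented incidence matrix $F$ and Laplacian $L=F^TF$. Fix an integer $k\ge0$ and put $j=\lceil k/2\rceil$. The difference operator of order $k+1$ is
\[
\Delta=L^j\quad\text{for odd }k,\qquad \Delta=FL^j\quad\text{for even }k.
\]
We set $\cT(s_1,s_2)=\{v:\|\Delta v\|_{q_1}^{q_1}\le s_1,\ \|v\|_{q_2}^{q_2}\le s_2\}$, so that $\cS=\tau\,\cT(s_1,s_2)$. This set is compact and star-shaped about the origin. The difference of two of its elements lies in $\cT(2s_1,2s_2)$.

We use the random design setting of \cite{WL}. A centered random vector $Z$ is $\sigma$-sub-Gaussian if $\mathbb E\exp(u^TZ)\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u$.

\begin{assumption}\label{design}
The rows of $X$ are i.i.d.\ and $\sigma_x$-sub-Gaussian, and the eigenvalues of their covariance $\Sigma_x$ lie between two positive constants. The entries of $\varepsilon$ are i.i.d., $\sigma$-sub-Gaussian and independent of $X$. The effective sparsities in \eqref{eff} satisfy $s_1,s_2\ge1$.
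\end{assumption}

The \emph{$d$-dimensional grid} is $\{1,\dots,\ell\}^d$ with nearest-neighbor edges, so $n=\ell^d$. The case $d=1$ is the path. In this paper $d$ always denotes a dimension and never a degree.

\begin{definition}\label{rate}
For an integer $d\ge1$, let $b=d(1-q_2/2)$ and
\begin{equation}\label{alpha}
\alpha=\begin{cases}q_1(k+1-d/2)&\text{for odd }k,\\[2pt] q_1(k-d/2)+(1-d+dq_1)_+&\text{for even }k.\end{cases}
\end{equation}
The \emph{critical width} $w$ and the \emph{effective dimension} $M$ are
\begin{equation}\label{wM}
w=\begin{cases}\max\{1,s_2/s_1\}^{1/(\alpha+b)}&\text{if }\alpha>0,\\ 1&\text{if }\alpha\le0,\end{cases}
\qquad\quad M=\min\{s_1,s_2\}\,w^{\alpha}.
\end{equation}
\end{definition}

If $\alpha\le0$ or $s_1\ge s_2$, then $M=\min\{s_1,s_2\}$. Otherwise
\begin{equation}\label{mean}
M=s_1w^{\alpha}=s_2w^{-b}=s_1^{\theta}s_2^{1-\theta},\qquad\theta=\frac b{\alpha+b}.
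\end{equation}
For $d=1$, both lines of \eqref{alpha} give $\alpha=q_1(k+1/2)>0$, and hence
\begin{equation}\label{theta1}
\theta=\frac{2-q_2}{2-q_2+(2k+1)q_1}.
\end{equation}

\section{Graph-based minimax estimation}\label{results}

\subsection{Two estimators}

On a general graph we use constrained least squares,
\begin{equation}\label{ls}
\hat\beta^{\rm LS}\in\argmin_{\beta\in\cS}\|y-X\beta\|_2^2 .
\end{equation}
This program is not convex. Its role is to establish what is statistically possible.

On grids we use a convex penalty built from spectral graph wavelets \cite{HVG}. Fix a smooth nonincreasing function $\varphi$ on $[0,\infty)$ that equals $1$ on $[0,4d]$ and $0$ on $[8d,\infty)$. Let $J=\lceil\log_2\ell\rceil$ and
\[
P_i=\varphi(4^iL),\qquad Q_i=P_i-P_{i+1}\quad(0\le i<J),\qquad Q_J=P_J .
\]
Since the eigenvalues of $L$ are at most $4d$, we have $P_{-1}=P_0=I_n=\sum_{i=0}^JQ_i$. The \emph{multiscale estimator} is
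\begin{equation}\label{ms}
\hat\beta^{\rm MS}\in\argmin_{\beta\in\R^n}\ \frac1{2N}\|y-X\beta\|_2^2+\lambda\sum_{i=0}^J2^{-id/2}\|Q_i\beta\|_1 .
\end{equation}
The penalty is a discrete Besov norm, so \eqref{ms} is a regression form of wavelet shrinkage \cite{DJ98}.

\subsection{Main results}

The upper bound for general graphs rests on a covering estimate that uses only connectivity.

\begin{lemma}\label{lem:cover}
Let $\mathcal G$ be connected and let $\theta$ be given by \eqref{theta1}. Let $s_1,s_2>0$ be arbitrary, subject to $M_0:=s_1^\theta s_2^{1-\theta}\ge1$. Then $\cT(s_1,s_2)\cap\Ball(\sqrt{M_0})$ is covered by at most $n^{CM_0}$ sets of Euclidean diameter at most $\sqrt{M_0}/2$.
\end{lemma}

Lemma~\ref{lem:cover} is proved in Appendix~\ref{pf:cover}. Odd and even orders need different arguments.

\begin{theorem}[Connected graphs]\label{thm:connected}
Let $\mathcal G$ be any connected graph, and compute $w$ and $M$ from Definition~\ref{rate} with $d=1$. Suppose that Assumption~\ref{design} holds, $\beta^*\in\cS$ and $N\ge CM\log n$. With probability at least $1-5/n$, the estimator $\hat\beta=\hat\beta^{\rm LS}$ satisfies
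\[
\|\hat\beta-\beta^*\|_2^2+\frac1N\|X(\hat\beta-\beta^*)\|_2^2\le C\tau^2M,\qquad \|\hat\beta-\beta^*\|_1\le C\tau M\sqrt w .
\]
The constants do not depend on the graph.
\end{theorem}

Theorem~\ref{thm:connected} is proved in Appendix~\ref{pf:connected}.

For the lower bound we need wide bumps whose differences are small in $\ell_{q_1}$. A smooth bump is too expensive when $q_1<1$, because all of its differences are nonzero. The next lemma gives bumps whose differences are concentrated on a few points, or on the boundaries of a few cubes. Here $\Delta$ is the difference operator of the infinite lattice.

\begin{lemma}\label{lem:bump}
Suppose that $\alpha>0$, and let $\nu=\lfloor d/q_2\rfloor+1$. For every integer $W\ge1$ there is a function $\phi_W:\Z^d\to\R$ such that
\begin{equation}\label{bump}
\sum_x\Big(1+\frac{|x|}W\Big)^{2\nu}\phi_W(x)^2\le C,\quad \|\phi_W\|_1\ge cW^{d/2},\quad \|\Delta\phi_W\|_{q_1}^{q_1}\le CW^{-\alpha},\quad \|\phi_W\|_{q_2}^{q_2}\le CW^{b}.
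\end{equation}
\end{lemma}

Lemma~\ref{lem:bump} is proved in Appendix~\ref{pf:bump}. It shows that $\cT(s_1,s_2)$ has room for about $\min\{s_1W^\alpha,s_2W^{-b}\}$ bumps of width $W$ and unit norm. This number is largest at $W=w$, where it equals $M$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mathcal G$ be the $d$-dimensional grid and fix $\delta\in(0,1)$. Suppose that Assumption~\ref{design} holds with $\varepsilon\sim N(0,\sigma^2I_N)$, and that
\begin{equation}\label{regime}
Mw^d\le n^{1-\delta},\qquad N\ge CM\log n,\qquad n\ge n_0 .
\end{equation}
For every estimator $\hat\beta$ there is a $\beta^*\in\cS$ such that, with probability at least $1/2$,
\[
\|\hat\beta-\beta^*\|_2^2\ge c\tau^2M,\qquad\frac1N\|X(\hat\beta-\beta^*)\|_2^2\ge c\tau^2M,\qquad\|\hat\beta-\beta^*\|_1\ge c\tau Mw^{d/2}.
\]
\end{theorem}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{pf:lower}.

\begin{remark}
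The first condition in \eqref{regime} says that the least favorable signals occupy a polynomially small part of the graph. Under \eqref{regime} with $d=1$, Theorems~\ref{thm:connected} and~\ref{thm:lower} show that the path is a least favorable connected graph, up to constants, for every order and for all three losses. When $s_1\le s_2$, the best squared error bound valid on all connected graphs is therefore
\[
\tau^2M=R_1^{\theta}R_2^{1-\theta}\left(\frac{\sigma^2\log n}{N}\right)^{1-\frac{\theta q_1+(1-\theta)q_2}{2}},
\]
with $\theta$ as in \eqref{theta1}. It is smaller than $\tau^2(s_1+s_2)$ by a factor of order $(s_2/s_1)^\theta$, and larger than $\tau^2\min\{s_1,s_2\}$ by the factor $(s_2/s_1)^{1-\theta}$.
\end{remark}

The next result matches the first two lower bounds in higher dimensions.

\begin{theorem}[Grids]\label{thm:grid}
Let $\mathcal G$ be the $d$-dimensional grid. Put $\bar M=M$ if $\alpha\ne0$, and $\bar M=M\log(2+s_2/s_1)$ if $\alpha=0$. Suppose that Assumption~\ref{design} holds, $\beta^*\in\cS$ and $N\ge C\bar M\log n$. Take $\lambda=C_0\tau$ in \eqref{ms}, where $C_0$ is a large constant depending only on $d$, $\varphi$ and the design constants. With probability at least $1-5/n$,
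\[
\|\hat\beta^{\rm MS}-\beta^*\|_2^2+\frac1N\|X(\hat\beta^{\rm MS}-\beta^*)\|_2^2\le C\tau^2\bar M .
\]
\end{theorem}

Theorem~\ref{thm:grid} is proved in Appendix~\ref{pf:grid}.

\begin{remark}
\begin{enumerate}
\item[(a)] Under the conditions of Theorem~\ref{thm:lower}, the minimax rate on the grid is $\tau^2M$ whenever $\alpha\neq0$. This covers all parameters when $d\le3$. The guess $\tau^2\min\{s_1,s_2\}$ is correct for $\alpha<0$, and fails for $\alpha>0$ as $s_2/s_1\to\infty$.
\item[(b)] Let $k\ge2$ be even and $2\le d<2k$. For $q_1\le1-1/d$, the orders $k$ and $k-1$ have the same minimax rate. For $q_1>1-1/d$, order $k$ has a strictly larger exponent $\alpha$. In the first range the hardest bumps have $L^{k/2}\beta$ supported on a few points. In the second, $L^{k/2}\beta$ is constant on a few cubes. The transition does not occur on the path or at the endpoints $q_1\in\{0,1\}$.
\end{enumerate}
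\end{remark}

\subsection{The Graph-Piecewise-Polynomial-Lasso}

We now ask how much of the improvement can be had by retuning \eqref{gpp}. Suppose that $\alpha>0$, and put
\[
a=k+1-d/2,\qquad\alpha'=(2-q_1)a .
\]
By \eqref{alpha} we have $\alpha\le q_1a$, so $a>0$ and $\alpha'>\alpha$. Define $w'$ and $M'$ by \eqref{wM} with $\alpha'$ in place of $\alpha$.

\begin{theorem}\label{thm:gpp}
Let $\mathcal G$ be the $d$-dimensional grid, with $\alpha>0$. Suppose that Assumption~\ref{design} holds, that $s_1\le s_2$, and that \eqref{regime} holds with $(M',w')$ in place of $(M,w)$. Write $\hat\beta=\hat\beta^{\rm GPP}$ and $\mathcal L=\|\hat\beta-\beta^*\|_2^2+\|X(\hat\beta-\beta^*)\|_2^2/N$.
\begin{enumerate}
\item[(a)] Take $\lambda=C_1\tau(w')^{-d/2}$ and $\lambda_g=C_1\tau(w')^{a}$ for a large constant $C_1$. For each $\beta^*\in\cS$, we have $\mathcal L\le C\tau^2M'$ with probability at least $1-5/n$.
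\item[(b)] Suppose also that $X$ has i.i.d.\ $N(0,1)$ entries, that $\varepsilon\sim N(0,\sigma^2I_N)$, and that $s_2\le s_1^{(2a+b)/(q_1a)}$. There is a $\beta^*\in\cS$ such that, with probability at least $0.9$, we have $\mathcal L\ge c\tau^2M'$ simultaneously for all $\lambda,\lambda_g\ge0$ and all minimizers in \eqref{gpp}.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:gpp} is proved in Appendix~\ref{pf:gpp}. The range in part (b) always contains $s_1\le s_2\le s_1^2$. For odd $k$, and for all $k$ on the path, the effect of using \eqref{gpp} is exactly to replace $q_1$ by $2-q_1$ in $\alpha$. Table~\ref{tab} gives some examples.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline\hline
Graph & $k$ & Bound in \cite{WL} & Optimally tuned \eqref{gpp} & Minimax\\ \hline
Path & 0 & $s_2$ & $s_1^{1/2}s_2^{1/2}$ & $s_1^{3/4}s_2^{1/4}$\\
Path & 1 & $s_2$ & $s_1^{1/4}s_2^{3/4}$ & $s_1^{1/2}s_2^{1/2}$\\
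2d grid & 1 & $s_2$ & $s_1^{1/2}s_2^{1/2}$ & $s_1^{3/4}s_2^{1/4}$\\
2d grid & 2 & $s_2$ & $s_1^{1/3}s_2^{2/3}$ & $s_1^{3/4}s_2^{1/4}$\\ \hline\hline
\end{tabular}
\caption{Squared error in units of $\tau^2$, for $q_1=q_2=1/2$, under the conditions of Theorems~\ref{thm:lower} and~\ref{thm:gpp}(b).}
\label{tab}
\end{table}

\section{Discussion}\label{discussion}

The two constraints in \eqref{class} limit different signals. The constraint on $\Delta\beta$ allows few narrow bumps, and the constraint on $\beta$ allows few wide ones. When $\alpha>0$, the minimax rate is set at the width where the two limits meet. The estimator \eqref{gpp} misses this rate because its two tuning parameters must suppress noise at that width while preserving both isolated spikes and broad, low signals.

Several questions are left open. At $\alpha=0$ our bounds differ by the factor $\log(2+s_2/s_1)$. We have matched the $\ell_1$ lower bound only for $d=1$, and we prove no lower bound when $Mw^d$ is close to $n$ or larger. On general graphs, the estimator of Theorem~\ref{thm:connected} requires the parameters of the class, and we make no claim about computing it efficiently.

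\appendix
\numberwithin{equation}{section}

\section{Proofs of theorems}

The standard tools that we cite are collected in Appendix~\ref{supp}. Throughout, $e=\hat\beta-\beta^*$. For a bounded set $\cA$, we write $\gamma(\cA)=\mathbb E\sup_{v\in\cA}|g^Tv|$, where $g\sim N(0,I_n)$.

For $0<q<1$ and $h>0$, every vector $v$ satisfies
\begin{equation}\label{split}
\#\{x:|v_x|>h\}\le h^{-q}\|v\|_q^q,\qquad\sum_{x:|v_x|\le h}|v_x|\le h^{1-q}\|v\|_q^q .
\end{equation}
Taking $h=w^{-1/2}$ and applying Cauchy--Schwarz gives, for any $M,w>0$,
\begin{equation}\label{l1}
\|v\|_{q_2}^{q_2}\le Mw^{1-q_2/2}\quad\Longrightarrow\quad\|v\|_1\le\sqrt{Mw}\,\|v\|_2+M\sqrt w .
\end{equation}

We pass from $\Z^d$ to the grid by reflection. Let $\Gamma$ be the group generated by the reflections in the hyperplanes $x_r=1/2$ and $x_r=\ell+1/2$, $1\le r\le d$. The images of the grid under $\Gamma$ tile $\Z^d$. The \emph{fold} of a summable function $f$ on $\Z^d$ is the vector on the grid given by $f^\circ(x)=\sum_{\pi\in\Gamma}f(\pi x)$. A $\Gamma$-invariant function has zero difference across each reflecting hyperplane, so $Lf^\circ=(Lf)^\circ$. Subadditivity of $|\cdot|^q$ then gives
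\begin{equation}\label{fold}
\|f^\circ\|_q\le\|f\|_q,\qquad\|\Delta f^\circ\|_q\le\|\Delta f\|_q\qquad(0<q\le1).
\end{equation}
On $\Z^d$, the Laplacian is the Fourier multiplier $\Lambda(\xi)=\sum_{r=1}^d4\sin^2(\xi_r/2)$, and $\Lambda(\xi)\asymp|\xi|^2$ on $[-\pi,\pi]^d$.

\subsection{Proof of Theorem~\ref{thm:connected}}\label{pf:connected}

\begin{proof}
We first show that $\cA=\cT(s_1,s_2)\cap\Ball(\sqrt M)$ satisfies
\begin{equation}\label{width}
\gamma(\cA)\le CM\sqrt{\log n}.
\end{equation}
If $s_1\ge s_2$, then $w=1$ and $M=s_2$. By \eqref{l1}, $\cA$ lies in the $\ell_1$-ball of radius $2M$, and \eqref{width} follows.

Otherwise $M=s_1^\theta s_2^{1-\theta}$. Put $q=\theta q_1+(1-\theta)q_2<1$ and $\rho_i=2^{1-i}\sqrt M$. We construct nested partitions $\cA_i$ of $\cA$ into pieces of diameter at most $\rho_i$, starting from $\cA_0=\{\cA\}$. After subtracting one of its points, a piece of $\cA_i$ lies in
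\[
\cT(2s_1,2s_2)\cap\Ball(\rho_i)=t\left[\cT(2s_1t^{-q_1},2s_2t^{-q_2})\cap\Ball(\rho_i/t)\right]
\]
for any $t>0$. Choose $t^{2-q}=2\cdot4^{-i}$. The geometric mean of the rescaled sparsities is then
\[
M_i=2Mt^{-q}=2M(4^i/2)^{q/(2-q)}=(\rho_i/t)^2\ge1 .
\]
By Lemma~\ref{lem:cover}, the piece splits into at most $n^{CM_i}$ pieces of diameter at most $\rho_{i+1}$. Hence $\log|\cA_{i+1}|\le CM4^{iq/(2-q)}\log n$. Since $q/(2-q)<1$, Dudley's inequality gives
\[
\gamma(\cA)\le C\sum_{i\ge0}\rho_i\sqrt{\log|\cA_{i+1}|}\le CM\sqrt{\log n}.
\]

Doubling $s_1$ and $s_2$ doubles $M$, so the same bound holds for $\cA'=\cT(2s_1,2s_2)\cap\Ball(\sqrt{2M})$. We work on the event of Lemma~\ref{lem:dev} for $\cA'$. Let $\rho=\max\{\|e\|_2,\tau\sqrt{2M}\}$. By star-shapedness, $\sqrt{2M}\,e/\rho\in\cA'$. The optimality of $\hat\beta^{\rm LS}$ and Lemma~\ref{lem:dev} give
\[
\frac1N\|Xe\|_2^2\le\frac2N\varepsilon^TXe\le C\tau\sqrt M\rho,\qquad\frac{\|Xe\|_2}{\sqrt N}\ge c\|e\|_2-C\rho\sqrt{\frac{M\log n}N}.
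\]
If $\rho=\|e\|_2$, the sample size condition makes the last expression at least $c\rho/2$. Thus $\rho\le C\tau\sqrt M$ in all cases, which gives the first claim. Since $s_2=Mw^{1-q_2/2}$, the second claim follows from \eqref{l1}, applied to $e/\tau$ with $2M$ in place of $M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

\begin{proof}
Let $W=\lceil w\rceil$ and $m=\lceil M\rceil$. If $\alpha>0$, take $\phi=\phi_W$ from Lemma~\ref{lem:bump}. If $\alpha\le0$, then $W=1$ and $\phi=e_0$ satisfies \eqref{bump}. By the first inequality in \eqref{bump} and Cauchy--Schwarz, for $K\ge1$,
\begin{equation}\label{tail}
\|\phi\|_{2,\{|x|>KW\}}\le CK^{-\nu},\qquad\|\phi\|_{1,\{|x|>KW\}}\le CK^{d/2-\nu}W^{d/2}.
\end{equation}
Note that $\nu>d$. Fix a constant $K_0$ such that at least three quarters of $\|\phi\|_1$ comes from $\{|x|\le K_0W\}$.

\emph{A packing.} Let $K\ge4K_0$ be a large integer constant. Let $Z$ consist of the grid points in $KW\Z^d$ at distance at least $KW$ from the boundary. The points of $Z$ and all their images under $\Gamma$ are $KW$-separated. By \eqref{regime}, $|Z|\ge cn/W^d\ge cmn^\delta$.

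Take $m$ disjoint groups in $Z$, each of size $g=\lfloor|Z|/m\rfloor$, and consider the $g^m$ sets that contain one point from each group. At most $2^mg^{m/2}$ of them agree with a given one in at least half of the groups. Greedy selection gives a family $\mathcal D$ of such sets with
\[
cm\log n\le\log|\mathcal D|\le m\log n,\qquad|D\setminus D'|\ge m/2\quad\text{for distinct }D,D'\in\mathcal D .
\]
Put $f_D=\sum_{z\in D}\phi(\cdot-z)$ and $v_D=f_D^\circ$. By \eqref{fold}, \eqref{bump} and \eqref{wM},
\[
\|\Delta v_D\|_{q_1}^{q_1}\le CmW^{-\alpha}\le Cs_1,\qquad\|v_D\|_{q_2}^{q_2}\le CmW^b\le Cs_2 .
\]
Hence $\beta_D=\eta\tau v_D\in\cS$ for every small enough constant $\eta>0$.

\emph{Norms.} We have $1+|z-z'|/W\le(1+|x-z|/W)(1+|x-z'|/W)$. So, by \eqref{bump}, two translated or reflected copies of $|\phi|$ centered at $z$ and $z'$ have inner product at most $C(1+|z-z'|/W)^{-\nu}$. Summing over centers,
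\begin{equation}\label{l2fold}
\|v_D\|_2^2=\sum_{\pi\in\Gamma}\langle f_D,f_D\circ\pi\rangle\le C|D| .
\end{equation}
Now let $z\in D\setminus D'$. On the ball of radius $K_0W$ about $z$, the vector $v_D-v_{D'}$ equals $\phi(\cdot-z)$ plus signed copies of $\phi$ centered at other points of $\Gamma Z$. By \eqref{tail}, these copies have total $\ell_2$-norm at most $CK^{-\nu}$ on the ball, and hence total $\ell_1$-norm at most $CK^{-\nu}(K_0W)^{d/2}$ there. For large $K$, it follows that $v_D-v_{D'}$ has $\ell_1$-norm at least $cW^{d/2}$ on the ball, and therefore $\ell_2$-norm at least $c$. The balls are disjoint, so
\begin{equation}\label{sep}
\|\beta_D-\beta_{D'}\|_1\ge c\eta\tau mW^{d/2},\qquad\|\beta_D-\beta_{D'}\|_2^2\ge c\eta^2\tau^2m .
\end{equation}
Apply Lemma~\ref{lem:dev} to the at most $n^{2m}$ normalized differences. Since $N\ge CM\log n$, with probability at least $1-5/n$ we also have $\|X(\beta_D-\beta_{D'})\|_2^2/N\ge c\eta^2\tau^2m$ for all pairs.

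\emph{Testing.} By \eqref{l2fold}, the Kullback--Leibler divergence of the law of $(X,y)$ under $\beta_D$ from its law under $0$ is
\[
\frac{N\beta_D^T\Sigma_x\beta_D}{2\sigma^2}\le C\eta^2m\log n .
\]
Draw $D$ uniformly from $\mathcal D$. By Fano's inequality, any rule identifies $D$ with probability at most $(C\eta^2m\log n+\log2)/\log|\mathcal D|$. This is at most $1/10$ for small $\eta$ and large $n$.

For each of the three distances, apply this to the rule that returns the member nearest to $\hat\beta$. That rule is correct whenever the error is below half the minimum separation. So, with probability at least $1-3/10-5/n\ge1/2$, all three errors are as large as claimed. This holds on average over $D$, and hence for some $D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}\label{pf:grid}

We use four supporting lemmas, proved in Appendix~\ref{pf:lemmas}. The first is a weighted form of the usual Lasso oracle inequality \cite{NRWY}.

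\begin{lemma}\label{lem:oracle}
Let $\Phi$ have $n$ columns, at most $Cn^2$ rows and operator norm at most $C$. Let $\omega_\iota>0$ be weights on its rows. Suppose that $B\Phi=I_n$ for a matrix $B$ whose columns satisfy $\|Be_\iota\|_2\le C\omega_\iota$. Define
\[
R(v)=\sum_\iota\omega_\iota|(\Phi v)_\iota|,\qquad\cM(v)=\sum_\iota\min\{\omega_\iota^2,\ \omega_\iota|(\Phi v)_\iota|\}.
\]
Suppose that Assumption~\ref{design} holds, that $M_*\ge\max\{1,\cM(\beta^*/\tau)\}$ and that $N\ge C'M_*\log n$. Let $\lambda$ be a large constant multiple of $\tau$. With probability at least $1-5/n$, every minimizer of $\|y-X\beta\|_2^2/(2N)+\lambda R(\beta)$ satisfies $\|e\|_2^2+\|Xe\|_2^2/N\le C'\tau^2M_*$. The constants $C'$ and $\lambda/\tau$ depend only on $C$ and the design constants.
\end{lemma}

The other three lemmas concern the $d$-dimensional grid.

\begin{lemma}\label{lem:kernel}
Let $\chi$ be smooth and compactly supported on $[0,\infty)$. For $1/2\le W\le2\ell$ and every $A>0$,
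\[
|\chi(W^2L)_{xy}|\le C_{\chi,A}\,W^{-d}(1+|x-y|/W)^{-A}.
\]
For adjacent $y,y'$, the difference $\chi(W^2L)_{xy}-\chi(W^2L)_{xy'}$ obeys the same bound with an extra factor $1/W$.
\end{lemma}

\begin{lemma}[Fine scales]\label{lem:fine}
For $0\le i<J$ and all $v$, we have $2^{-id(1-q_1/2)}\|Q_iv\|_{q_1}^{q_1}\le C2^{i\alpha}\|\Delta v\|_{q_1}^{q_1}$.
\end{lemma}

For the last lemma, let $q=\min\{q_1,q_2\}$ and $\Theta(z)=\min\{z,z^q\}$ for $z\ge0$. The function $\Theta$ is increasing and subadditive, and
\begin{equation}\label{Theta}
\Theta(tz)\le\max\{t,t^q\}\Theta(z),\qquad\min\{1,z\}\le\Theta(z)\le\min\{z^{q_1},z^{q_2}\}.
\end{equation}
Define $\cN_i(f)=2^{-id}\sum_x\Theta(2^{id/2}|f_x|)$.

\begin{lemma}[Coarse scales]\label{lem:coarse}
Let $0\le i_0<J$ and $i_0\le i\le J$. If $f=P_{i_0-1}f$, then $\cN_i(Q_if)\le C2^{-(i-i_0)dq/2}\cN_{i_0}(f)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
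Let $\Phi$ stack $Q_0,\dots,Q_J$, with weight $2^{-id/2}$ on the rows of $Q_i$. The $Q_i$ commute, are positive semidefinite and sum to $I_n$, so $\Phi$ has norm at most one. The support of $\varphi$ gives
\[
P_{i'}P_i=P_i\quad\text{and}\quad P_{i'}Q_i=Q_i\qquad\text{for }i'<i .
\]
Thus $B=[P_{-1},P_0,\dots,P_{J-1}]$ satisfies $B\Phi=I_n$, and Lemma~\ref{lem:kernel} gives the required bound on its columns. By Lemma~\ref{lem:oracle}, it suffices to show that $\cM(v)\le C\bar M$ for $v\in\cT(s_1,s_2)$.

By \eqref{Theta}, the contribution of level $i$ to $\cM(v)$ is
\[
2^{-id}\sum_x\min\{1,2^{id/2}|(Q_iv)_x|\}\le\cN_i(Q_iv).
\]
Lemma~\ref{lem:coarse} with $i_0=0$ and $f=v$ gives $\cM(v)\le C\cN_0(v)\le Cs_2$. This settles the case $s_1\ge s_2$.

Next fix $0\le i_0<J$. By Lemma~\ref{lem:fine}, level $i\le i_0$ contributes at most $Cs_12^{i\alpha}$. For $i>i_0$ we have $Q_iv=Q_if$, where $f=P_{i_0}v=v-\sum_{i<i_0}Q_iv$. By Lemma~\ref{lem:coarse}, these levels together contribute at most $C\cN_{i_0}(f)$. Subadditivity, \eqref{Theta} and Lemma~\ref{lem:fine} give
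\[
\cN_{i_0}(f)\le2^{-i_0b}\|v\|_{q_2}^{q_2}+\sum_{i<i_0}2^{-i_0d(1-q_1/2)}\|Q_iv\|_{q_1}^{q_1}\le s_22^{-i_0b}+Cs_1\sum_{i<i_0}2^{i\alpha}.
\]
Therefore
\begin{equation}\label{balance}
\cM(v)\le Cs_1\sum_{i=0}^{i_0}2^{i\alpha}+Cs_22^{-i_0b}.
\end{equation}
This also holds for $i_0\ge J$. Indeed, Lemma~\ref{lem:fine} handles the levels below $J$, and level $J$ contributes at most $n2^{-Jd}\le1\le s_1$.

For $s_1<s_2$, choose $2^{i_0}\asymp(s_2/s_1)^{1/(\alpha_++b)}$. The right side of \eqref{balance} is then at most a constant times $s_1w^\alpha$ if $\alpha>0$, times $s_1$ if $\alpha<0$, and times $s_1\log(2+s_2/s_1)$ if $\alpha=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gpp}}\label{pf:gpp}

In this subsection we write $M,w$ for $M',w'$. Thus $M=s_1w^{(2-q_1)a}=s_2w^{-b}$ and $1\le w\le\ell$.

\begin{proof}[Proof of part (a)]
Let $\Phi$ stack $I_n$ and $\Delta$, with weights $w^{-d/2}$ and $w^a$. Let $i_0=\lfloor\log_2w\rfloor$ and $\chi_r(z)=(\varphi(z)-\varphi(4z))/z^r$. The function $\chi_r$ is smooth and supported in $[d,8d]$. Put
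\[
K=\sum_{i<i_0}4^{ij}\chi_j(4^iL)\quad(k\text{ odd}),\qquad K=\sum_{i<i_0}4^{i(j+1)}\chi_{j+1}(4^iL)F^T\quad(k\text{ even}).
\]
Then $K\Delta=\sum_{i<i_0}Q_i=I_n-P_{i_0}$, so $B=[P_{i_0},K]$ satisfies $B\Phi=I_n$. By Lemma~\ref{lem:kernel}, the columns of $P_{i_0}$ have norm at most $Cw^{-d/2}$, and those of $K$ have norm at most $C\sum_{i<i_0}2^{ia}\le Cw^a$. Since $\min\{\omega^2,\omega z\}\le\omega^{2-q}z^q$ for $0<q<1$, every $v\in\cT(s_1,s_2)$ has
\[
\cM(v)\le s_2w^{-b}+s_1w^{(2-q_1)a}=2M .
\]
Lemma~\ref{lem:oracle} completes the proof.
\end{proof}

For part (b) we combine the two mechanisms that Bellec \cite{Bellec} calls large signal bias and the noise barrier.

\begin{proof}[Proof of part (b)]
Divide $y$, $\beta^*$ and the tuning parameters by $\tau$. We may then assume $\tau=1$, that is, $\sigma^2=N/\log n$.

\emph{The signal.} The upper bound on $s_2$ is equivalent to $w^{2a}\le M$. Put
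\[
m=\lceil Mw^{-2a}\rceil,\qquad H=\sqrt{M/m}\asymp w^a,\qquad W=\lceil M^{1/d}w\rceil .
\]
By \eqref{regime}, $m=o(n)$ and $W=o(\ell)$ as $n\to\infty$. Let $z_0$ be a central node. Choose a set $S$ of $m$ nodes, at distance more than $2k+2$ from each other and from the boundary, and at distance at least $\ell/4$ from $z_0$. For a small constant $\eta$, define
\[
u_1=\eta H\sum_{x\in S}e_x,\qquad u_2=\eta\sqrt M\,\phi_W(\cdot-z_0)^\circ,\qquad\beta^*=u_1+u_2 .
\]
We have $M^{q_1/2}\le mH^{q_1}\le Cs_1$, $mH^{q_2}\le CM\le Cs_2$ and $M^{q_2/2}W^b\le Cs_2$. By \eqref{bump} and \eqref{fold}, $\beta^*\in\cS$ once $\eta$ is small. Fix such an $\eta$. We also have $\|u_1\|_2,\|u_2\|_2\le C\sqrt M$, as in \eqref{l2fold}, and $\|\Delta u_2\|_1\le\|\Delta u_2\|_{q_1}\le C\sqrt M$.

Let $D$ be the ball of radius $K_0W$ about $z_0$, with $K_0$ as in Appendix~\ref{pf:lower}. For large $n$, it lies in the grid and is disjoint from $S$. By \eqref{tail},
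\begin{equation}\label{core}
\|u_2\|_{1,D}-\|u_2\|_{1,D^c}\ge c\sqrt M\,W^{d/2},\qquad\|u_2\|_{2,\{|x-z_0|\ge\ell/8\}}=o(\sqrt M).
\end{equation}

\emph{A direction aligned with the noise.} Fix a smooth compactly supported function on $\R^d$ that equals one on $[-1,1]^d$. Dilate it by $w$, restrict it to $\Z^d$ and normalize it in $\ell_2$. The resulting vector $f$ has $\|f\|_1\le Cw^{d/2}$ and $\|\Delta f\|_1\le Cw^{-a}$. By \eqref{regime}, the interior of the grid holds $\lceil M\rceil$ groups of at least $cn^\delta$ translates of $f$, all with disjoint supports.

Given $\varepsilon$, the values of $\varepsilon^TXf/N$ over these translates are i.i.d.\ centered Gaussians with variance $\|\varepsilon\|_2^2/N^2$. This variance is at least $1/(2\log n)$ with probability $1-o(1)$. Let $u_3$ be the sum of the maximizing translates, one from each group. Then, with probability $1-o(1)$, every group maximum is at least $c$, so $\varepsilon^TXu_3/N\ge cM$.

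Let $\zeta>0$ be a small constant; the constants $c,C$ below do not depend on it. For large $n$, with probability at least $0.9$,
\begin{equation}\label{event}
\frac{\varepsilon^TXu_3}N\ge cM,\qquad\frac{|\varepsilon^TXu_i|}N\le\zeta M\ \ (i=1,2),\qquad\|Xu_i\|_2\le C\sqrt{NM}\ \ (i=1,2,3).
\end{equation}
The second bound is Chebyshev's inequality. The third is Lemma~\ref{lem:dev}, applied to $u_1,u_2$ and the at most $n^{\lceil M\rceil}$ possible values of $u_3$.

\emph{All tuning parameters fail.} Work on the event \eqref{event}. Suppose that some minimizer, for some $\lambda,\lambda_g\ge0$, has $\mathcal L\le\zeta^2M$. Let $R(v)=\lambda\|v\|_1+\lambda_g\|\Delta v\|_1$. The vector $z=X^T(\varepsilon-Xe)/N$ is a subgradient of $R$ at $\hat\beta$, so
\begin{equation}\label{subgrad}
R(\hat\beta)-R(\hat\beta-v)\le z^Tv\le R(v)\qquad\text{for all }v .
\end{equation}
By \eqref{event}, we have $z^Tu_1\le C\zeta M$, $z^Tu_2\le C\zeta M$ and $z^Tu_3\ge(c-C\zeta)M$.

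First take $v=u_1$. The vectors $u_1$ and $\Delta u_1$ have at most $Cm$ nonzero entries and $\ell_1$-norm at least $c\sqrt{mM}$. By \eqref{core} and Cauchy--Schwarz, for large $n$ the restrictions of $u_2+e$ and $\Delta(u_2+e)$ to the respective supports have $\ell_1$-norm at most $C\zeta\sqrt{mM}$. Using $|s+t|-|t|\ge|s|-2|t|$ on these supports, \eqref{subgrad} gives
\[
(\lambda+\lambda_g)(c-C\zeta)\sqrt{mM}\le C\zeta M .
\]
Hence $\lambda_g\le C\zeta H\le C\zeta\min\{w^a,\sqrt M\}$.

Next take $v=u_2$. By \eqref{core},
\[
\|\hat\beta\|_1-\|\hat\beta-u_2\|_1\ge\|u_2\|_{1,D}-2\|e\|_{1,D}-\|u_2\|_{1,D^c}\ge(c-C\zeta)\sqrt M\,W^{d/2}.
\]
The graph penalty changes by at most $\lambda_g\|\Delta u_2\|_1\le C\zeta M$. So \eqref{subgrad} gives $\lambda\le C\zeta\sqrt M\,W^{-d/2}\le C\zeta w^{-d/2}$.

Finally take $v=u_3$. Then
\[
(c-C\zeta)M\le R(u_3)\le CM\big(\lambda w^{d/2}+\lambda_gw^{-a}\big)\le C\zeta M,
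\]
which is impossible for small $\zeta$.
\end{proof}

\section{Proofs of lemmas}\label{pf:lemmas}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{pf:cover}

\begin{proof}
Let $\Pi=I_n-\one\one^T/n$ and $H_t=\exp(-tL)\Pi$. We first show, by the method of Nash \cite{Nash}, that on every connected graph
\begin{equation}\label{heat}
\|H_te_x\|_2^2\le\sqrt{32/t}\qquad\text{for all }t>0 .
\end{equation}
Let $f\ne0$ have mean zero. After a change of sign, $f$ attains the value $\mu=\|f\|_\infty$. A shortest path from a maximizer to the set $\{f\le\mu/2\}$ has at most $2\|f\|_1/\mu$ edges. Cauchy--Schwarz along this path gives
\[
\|Ff\|_2^2\ge\frac{\mu^3}{8\|f\|_1}\ge\frac{\|f\|_2^6}{8\|f\|_1^4}.
\]
Since $\|H_te_x\|_1\le2$, the function $U(t)=\|H_te_x\|_2^2$ satisfies $U'=-2\|FH_te_x\|_2^2\le-U^3/64$. Integrating gives \eqref{heat}.

In the rest of the proof, write $M=M_0$, $\alpha=q_1(k+1/2)$ and $b=1-q_2/2$, and put
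\[
w=(s_2/s_1)^{1/(\alpha+b)},\qquad t=w^2,\qquad h=w^{-k-1/2}.
\]
Here $w$ may be any positive number. We have $s_1h^{-q_1}=M$ and $s_2=Mw^b$. Let $v\in\cT(s_1,s_2)\cap\Ball(\sqrt M)$. By \eqref{l1},
\begin{equation}\label{vl1}
\|v\|_1\le2M\sqrt w .
\end{equation}
Let $\eta\in(0,1)$ and $m=\lceil M/\eta^2\rceil$. We cover the set by at most $(Cn/\eta)^{Cm}$ balls of radius $C\eta\sqrt M$, with $C$ independent of $\eta$. Choosing $\eta$ to be a small constant then proves the lemma.

\emph{Odd $k$.} Define
\[
K=\Big(\int_0^tH_r\,dr\Big)^j,\qquad\Psi=\Pi-(\Pi-H_t)^j .
\]
Then $KL^j=(\Pi-H_t)^j$, so
\[
v=(I_n-\Pi)v+\Psi v+K\Delta v .
\]
The matrix $\Psi$ is a fixed linear combination of $H_t,\dots,H_{jt}$. By \eqref{heat}, its columns have norm at most $Cw^{-1/2}$, and the columns of $K$ have norm at most $Ct^{j-1/4}=C/h$.

By \eqref{split}, at most $M$ entries of $\Delta v$ exceed $h$ in absolute value, and the remaining entries have $\ell_1$-norm at most $Mh$. Apply Lemma~\ref{lem:maurey} to the image of these remaining entries under $K$, and to $\Psi v$ using \eqref{vl1}. We find that $v$ is within $CM/\sqrt m\le C\eta\sqrt M$ of the span of $\one$ and at most $3m$ columns of $[\Psi,K]$. At most $(2n)^{3m}$ such spans are needed. In each, the ball of radius $\sqrt M$ has an $\eta\sqrt M$-net with at most $(3/\eta)^{3m+1}$ points. This gives the covering.

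\emph{Even $k$.} Let $g=L^jv$, so that $Fg=\Delta v$. Round $g$ entrywise to
\[
g_0=\eta^2h\left\lfloor g/(\eta^2h)+\xi\right\rfloor,
\]
where $\xi$ is a single uniform variable on $[0,1)$. Then $\|g-g_0\|_\infty\le\eta^2h$. The probability that $g_0$ differs across an edge $xy$ is
\[
\min\left\{1,\frac{|g_x-g_y|}{\eta^2h}\right\}\le\left(\frac{|g_x-g_y|}{\eta^2h}\right)^{q_1}.
\]
So for some $\xi$ there are at most $M\eta^{-2q_1}\le m$ such edges. Let $E$ be the space of vectors that are constant across all other edges. It contains $\one$ and $g_0$, and $\dim E\le m+1$ because the graph is connected.

By Lemma~\ref{lem:maurey}, \eqref{heat} and \eqref{vl1}, the vector $H_tv$ is within $C\eta\sqrt M$ of the span $E'$ of $m$ columns of $H_t$. Thus $v$ belongs to the symmetric convex set
\[
\cK=\left\{u:\ \|u\|_2\le\sqrt M,\ \ \|u\|_1\le2M\sqrt w,\ \ \dist_\infty(L^ju,E)\le\eta^2h,\ \ \dist_2(H_tu,E')\le C\eta\sqrt M\right\}.
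\]
There are at most $n^{3m}$ choices of $(E,E')$, so it remains to cover one set $\cK$.

Let $P$ be the orthogonal projection onto $E+H_tE'$, which has dimension at most $2m+1$. Suppose that $u\in\cK$ and $Pu=0$. Then $u$ has mean zero. Since $H_tu\perp E'$, we have $\|H_tu\|_2\le C\eta\sqrt M$. Since $u\perp E$, we have
\[
u^TL^ju\le\eta^2h\|u\|_1\le2\eta^2Mt^{-j}.
\]
The inequality $1\le\exp(2-2z)+z^j$ holds for all $z\ge0$ and $j\ge0$. Applying it to the eigenvalues of $tL$ gives
\begin{equation}\label{section}
\|u\|_2^2\le\exp(2)\|H_tu\|_2^2+t^ju^TL^ju\le C\eta^2M .
\end{equation}

We pass from this thin section to a covering as in the proof of Carl's inequality \cite{Carl}. A volume comparison in the span of $P\cK$ gives at most $(3/\eta)^{2m+1}$ points $u_i\in\cK$ such that the sets $Pu_i+\eta P\cK$ cover $P\cK$. For $u\in\cK$, choose $i$ and $u'\in\cK$ with $P(u-u_i-\eta u')=0$. The vector $(u-u_i-\eta u')/3$ lies in $\cK$, so \eqref{section} applies to it. Therefore $\|u-u_i\|_2\le C\eta\sqrt M$.
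\end{proof}

\subsection{Proof of Lemma~\ref{lem:bump}}\label{pf:bump}

\begin{proof}
The construction is a lattice variant of the polyharmonic B-splines of Rabut \cite{Rabut}. Define the periodic function
\[
G(\xi)=\frac{\Lambda(W\xi)^{j+\nu}}{(W^2\Lambda(\xi))^j},\qquad G(0)=0 .
\]
Let $\kappa$ be a multi-index with $|\kappa|\le\nu$. For $|\xi|\le1/W$, Leibniz's rule gives $|\partial^\kappa G|\le CW^{2\nu}|\xi|^{2\nu-|\kappa|}$. In particular, $G$ is of class $C^\nu$. For $|\xi|\ge1/W$, each differentiation of the numerator or of the reciprocal of the denominator costs at most a factor $CW$. Hence
\begin{equation}\label{G}
|\partial^\kappa G(\xi)|\le CW^{|\kappa|}(1+W|\xi|)^{-2j},\qquad\xi\in[-\pi,\pi]^d .
\end{equation}

If $k$ is odd or $q_1\le1-1/d$, let $\mu=e_0$. Otherwise let $\mu$ be the uniform probability vector on $\{0,\dots,W-1\}^d$. Define $\phi_W$ by its Fourier transform,
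\[
\hat\phi_W=W^{d/2}G\hat\mu .
\]
By Parseval's identity, the first claim in \eqref{bump} follows once we show $\|\partial^\kappa\hat\phi_W\|_{L^2}\le CW^{|\kappa|}$ for $|\kappa|\le\nu$. When $\mu=e_0$, the condition $\alpha>0$ means $4j>d$, so this follows by integrating the square of \eqref{G}. In the other case it follows from $|\partial^\kappa G|\le CW^{|\kappa|}$ and $\|\partial^\kappa\hat\mu\|_{L^2}\le CW^{|\kappa|-d/2}$.

At $\xi=(1/W,0,\dots,0)$ we have $G(\xi)\ge c$ and $|\hat\mu(\xi)|\ge\cos1$. Since $\|\phi_W\|_1\ge|\hat\phi_W(\xi)|$, the second claim follows.

Multiplication by $\Lambda(W\xi)^{j+\nu}$ is a finite difference with step $W$. So $L^j\phi_W$ equals $W^{d/2-2j}$ times a linear combination of a bounded number of translates of $\mu$, with bounded coefficients. If $\mu=e_0$, this gives
\[
\|\Delta\phi_W\|_{q_1}^{q_1}\le CW^{q_1(d/2-2j)}=CW^{-\alpha}.
\]
Otherwise $k=2j$ and $\|F\mu\|_{q_1}^{q_1}=2dW^{d-1-dq_1}$, which gives
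\[
\|\Delta\phi_W\|_{q_1}^{q_1}\le CW^{q_1(d/2-k)+d-1-dq_1}=CW^{-\alpha}.
\]
Finally, H\"older's inequality and the first claim give
\[
\|\phi_W\|_{q_2}^{q_2}\le C\Big(\sum_x(1+|x|/W)^{-2\nu q_2/(2-q_2)}\Big)^{1-q_2/2}\le CW^b,
\]
because $\nu q_2>d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:oracle}}

\begin{proof}
The unit ball of $R$ lies in the convex hull of the vectors $\pm Be_\iota/\omega_\iota$. It therefore has radius at most $C$ and $\gamma\le C\sqrt{\log n}$. On the event of Lemma~\ref{lem:dev} for this ball, all $v$ satisfy
\[
\frac{|\varepsilon^TXv|}N\le\frac\lambda2R(v),\qquad\frac{\|Xv\|_2}{\sqrt N}\ge c\|v\|_2-C\sqrt{\frac{\log n}N}\,R(v).
\]
Let $S=\{\iota:|(\Phi\beta^*)_\iota|>\tau\omega_\iota\}$, and split $R=R_S+R_{S^c}$ accordingly. Then $\sum_{\iota\in S}\omega_\iota^2\le M_*$ and $R_{S^c}(\beta^*)\le\tau M_*$. The triangle inequality gives
\[
R(\beta^*)-R(\hat\beta)\le2R_S(e)+2R_{S^c}(\beta^*)-R(e).
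\]
Comparing the objective at $\hat\beta$ and at $\beta^*$, we obtain
\[
\frac1N\|Xe\|_2^2+\lambda R(e)\le4\lambda\big(R_S(e)+R_{S^c}(\beta^*)\big)\le C\lambda\big(\sqrt{M_*}\|e\|_2+\tau M_*\big).
\]
If $\|e\|_2\ge\tau\sqrt{M_*}$, then $R(e)\le C\sqrt{M_*}\|e\|_2$, and the sample size condition gives $\|Xe\|_2^2/N\ge c\|e\|_2^2$. Hence $\|e\|_2\le C\tau\sqrt{M_*}$ in all cases. The last display then bounds the prediction error.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernel}}

\begin{proof}
On $[-\pi,\pi]^d$, the periodic function $\chi(W^2\Lambda(\xi))$ is supported in $\{|\xi|\le C/W\}$, and its derivatives of order $r$ are at most $C_rW^r$. The same holds after multiplication by $W(\exp(\mathrm i\xi_s)-1)$, for any coordinate $s$. Integration by parts gives both bounds for the convolution kernel on $\Z^d$, with any decay exponent.

The eigenvectors of the grid Laplacian are restrictions of $\Gamma$-invariant products of cosines. Hence the column $\chi(W^2L)e_y$ is the fold of the lattice kernel centered at $y$. Every image of a grid point $x$ is at least as far from $y$ as $x$ is, and each tile contains exactly one image. Since $W\le2\ell$, we have $\sum_{\pi\in\Gamma}(1+|\pi x-y|/W)^{-d-1}\le C$. Using the decay exponent $A+d+1$ on $\Z^d$ proves the lemma.
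\end{proof}

\subsection{Proof of Lemma~\ref{lem:fine}}

\begin{proof}
In this proof write $q=q_1$, $W=2^i$ and $g=L^jv$. Let $\chi(z)=(\varphi(z)-\varphi(4z))/z^j$ and $T=\chi(W^2L)$. Then $Q_iv=W^{2j}Tg$ and $T\one=0$.

For odd $k$, Lemma~\ref{lem:kernel} and subadditivity give $\|Tg\|_q^q\le CW^{d-dq}\|g\|_q^q$, which is the claim. For even $k$, put $\kappa=(1-d+dq)_+$. We must show that
\begin{equation}\label{even}
\|Tg\|_q^q\le CW^{d-dq+\kappa}\|Fg\|_q^q .
\end{equation}
For $q=1$, bounding wavelet coefficients by local variation is classical \cite{CDPX}. We need a local Poincar\'e inequality for $q<1$. For a cube $D$ of side $s$, let $\osc_D(g)=\min_{z\in\R}\sum_{x\in D}|g_x-z|$, and let $F_D$ be the incidence matrix of $D$. We claim that
\begin{equation}\label{poincare}
\osc_D(g)^q\le Cs^\kappa\|F_Dg\|_q^q .
\end{equation}

Subtract a median and treat the positive and negative parts separately. We may thus assume that $g\ge0$ vanishes on at least half of $D$. For $r\in\Z$, let $m_r=\#\{x\in D:g_x>2^r\}$. If $m_r\ge1$, then by Lemma~\ref{lem:iso} each level set $\{g>z\}$ with $2^{r-1}<z<2^r$ has at least $m_r^{1-1/d}$ boundary edges in $D$. Averaging over $z$ gives
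\[
m_r^{1-1/d}\le\sum_{xy}\min\{1,2^{1-r}|g_x-g_y|\},
\]
where the sum is over the edges of $D$. Also, $m_r^q\le s^\kappa m_r^{1-1/d}$ when $1\le m_r\le s^d$. Therefore
\[
\|g\|_{1,D}^q\le\sum_r(2^{r+1}m_r)^q\le Cs^\kappa\sum_{xy}\sum_r2^{rq}\min\{1,2^{1-r}|g_x-g_y|\}\le Cs^\kappa\|F_Dg\|_q^q .
\]
The sum over $r$ converges at both ends because $0<q<1$. This proves \eqref{poincare}.

For each node $x$, choose nested cubes $D_0(x)\subset D_1(x)\subset\cdots$ in the grid, such that $D_r(x)$ has side $\min\{\ell,2^{r+1}W+1\}$ and contains all nodes within distance $2^rW$ of $x$. Let $z_r$ attain $\osc_{D_r}(g)$. Then $|D_0|\,|z_r-z_0|\le2\osc_{D_r}(g)$, so
\[
\|g-z_0\one\|_{1,D_r}\le C2^{rd}\osc_{D_r}(g).
\]
Since $T\one=0$, Lemma~\ref{lem:kernel} gives
\[
|(Tg)_x|\le CW^{-d}\sum_{r\ge0}2^{-r(A-d)}\osc_{D_r(x)}(g).
\]
Each edge lies in $D_r(x)$ for at most $C(2^rW)^d$ nodes $x$. Raising to the power $q$, summing over $x$ and using \eqref{poincare}, we get
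\[
\|Tg\|_q^q\le CW^{-dq}\sum_{r\ge0}2^{-rq(A-d)}(2^rW)^{d+\kappa}\|Fg\|_q^q .
\]
For large $A$ this is \eqref{even}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coarse}}

\begin{proof}
Let $W=2^{i_0}\le\ell$ and $z_x=W^{d/2}|f_x|$. Partition the grid into boxes $D$ with sides between $W$ and $2W$. Let $z_D^*$ and $\bar z_D$ be the maximum and the mean of $z$ on $D$. We first prove an inequality of Plancherel--P\'olya type (compare \cite{Triebel}):
\begin{equation}\label{pp}
\sum_D\Theta(z_D^*)\le C\cN_{i_0}(f).
\end{equation}
Fix $A>d/q$. Since $f=P_{i_0-1}f$, Lemma~\ref{lem:kernel} gives
\[
z_D^*\le C\sum_{D'}(1+\dist(D,D')/W)^{-A}\bar z_{D'} .
\]
By subadditivity and \eqref{Theta}, it follows that $\sum_D\Theta(z_D^*)\le C\sum_D\Theta(\bar z_D)$.

For $\eta\in(0,1)$, let $t_D$ be the $\lceil\eta|D|\rceil$-th largest value of $z$ on $D$. Then $\bar z_D\le\eta z_D^*+t_D$, and so
\[
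\Theta(\bar z_D)\le\eta^q\Theta(z_D^*)+\frac1{\eta|D|}\sum_{x\in D}\Theta(z_x).
\]
Sum over $D$ and choose $\eta$ with $C\eta^q\le1/2$. Absorbing the first term proves \eqref{pp}.

Now let $W'=2^i\ge W$. By Lemma~\ref{lem:kernel},
\[
(W')^{d/2}|(Q_if)_x|\le C(W/W')^{d/2}\sum_D(1+\dist(x,D)/W')^{-A}z_D^* .
\]
Apply $\Theta$ and sum over $x$. Since $\sum_x(1+\dist(x,D)/W')^{-Aq}\le C(W')^d$, we obtain
\[
\cN_i(Q_if)\le C(W/W')^{dq/2}\sum_D\Theta(z_D^*).
\]
The claim follows from \eqref{pp}.
\end{proof}

\section{Supplementary lemmas}\label{supp}

Besides the inequalities of Dudley and Fano, we use the following three known results.

\begin{lemma}\label{lem:dev}
Suppose that Assumption~\ref{design} holds and $N\ge\log n$. Let $\cA\subset\Ball(\rho)$ be a fixed set. With probability at least $1-5/n$, every $v\in\cA$ satisfies
\[
\Big|\,\|Xv\|_2-\sqrt N\|\Sigma_x^{1/2}v\|_2\Big|+\frac{|\varepsilon^TXv|}{\sigma\sqrt N}\le C\left(\gamma(\cA)+\rho\sqrt{\log n}\right).
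\]
\end{lemma}

The bound on the first term is the matrix deviation inequality \cite{LMPV}, \cite[Section 9.1]{Ver}, applied to $X\Sigma_x^{-1/2}$ and $\Sigma_x^{1/2}\cA$. For the second, condition on $\varepsilon$. The vector $X^T\varepsilon$ is then $\sigma_x\|\varepsilon\|_2$-sub-Gaussian, so the tail form of Talagrand's comparison inequality \cite[Section 8.6]{Ver} applies. Finally, $\|\varepsilon\|_2\le C\sigma\sqrt N$ with probability at least $1-\exp(-N)$.

\begin{lemma}[Maurey \cite{Pisier}]\label{lem:maurey}
Let the columns of a matrix $K$ have Euclidean norm at most $\rho$. For every vector $u$ and integer $m\ge1$, the vector $Ku$ is within Euclidean distance $\rho\|u\|_1/\sqrt m$ of the span of at most $m$ columns of $K$.
\end{lemma}

\begin{lemma}[Bollob\'as and Leader \cite{BL}]\label{lem:iso}
Let $U$ be a set of nodes in the grid $\{1,\dots,s\}^d$ with $1\le|U|\le s^d/2$. The number of edges between $U$ and its complement is at least
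\[
\min_{1\le r\le d}r|U|^{1-1/r}s^{d/r-1}\ge|U|^{1-1/d}.
\]
\end{lemma}

\end{document}
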